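\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Short Proof of the Error-Correction Threshold\\ of Low-Order Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dib and Rodier which locates the threshold between correctable and uncorrectable errors for Reed-Muller codes of fixed order. An induction of a few lines on the order replaces all estimates of the weight distribution. The proof holds for length $2^n$ and any order $1\le r=o(n)$.
\end{abstract}

\section{Introduction}

Let $RM(n,r)$ be the Reed-Muller code of length $N=2^n$, whose words are the functions $\F^n\to\F$ of degree at most $r$. A decoder which returns the nearest codeword corrects most errors well beyond half the minimum distance. When $r\ge1$ is fixed and $n$ is large, it passes from success to failure at the error weight $N/2-(1+o(1))L$, where
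\begin{equation}\label{L}
L=\sqrt{2^{n-1}\binom nr\log 2}.
\end{equation}
The purpose of this note is to give a simple proof of this fact.

Sidel'nikov and Pershakov \cite{sp} showed that, for fixed $r$, most errors of weight up to $N/2-O(L)$ are corrected. Helleseth, Kl{\o}ve and Levenshtein \cite{hkl} obtained the exact constant for $r=1,2$, and Dib and Rodier \cite{dr} for every fixed $r$. At the same time as \cite{dr}, Abbe, Shpilka and Wigderson \cite{asw} proved the corresponding capacity theorem for $r=o(n)$. Sberlo and Shpilka \cite{ss} extended it to $r\le n/70$, a range that we do not reach here. For codes of constant rate, Pfister \cite{pf} has recently given a proof of capacity without weight enumerators. His Theorem 1.1 gives no information in our setting, where rate and capacity are both exponentially small in $n$.

The proofs in \cite{dr,asw,ss} sort the codewords by weight and add up the probabilities that each of them misleads the decoder. They therefore need to know that few codewords are unbalanced, which is the theorem of Kaufman, Lovett and Porat \cite{klp} or a refinement of it. To prove that theorem, one writes an unbalanced polynomial as an average of its derivatives, approximates the average by a sample, and counts the possible samples.

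We keep only the first step, an identity used by Bogdanov and Viola \cite{bv} and stated in \cite[Claim 12]{kl}. The number of errors on the support of a codeword is a \emph{linear} form in that codeword, viewed as a real function. So we can apply this form to the exact average, and there is nothing to approximate or to count. This gives a deterministic inequality, Lemma~\ref{key}, which treats all codewords alike. Then one classical tail bound finishes the proof that errors below the threshold are corrected. That proof uses no weight distribution, no division into ranges of weights, no volume estimate, and not even the minimum distance. It covers $r=o(n)$ with no extra work.

The theorems below are thus known. What is new, to our knowledge, is Lemma~\ref{key} and the proof of Theorem~\ref{thm1} based on it. The converse is the usual counting argument of \cite{hkl,dr}, which we include to be self-contained.

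\section{Presentation}

Throughout, $n\to\infty$ and $1\le r=o(n)$; in particular $r$ may be any fixed positive integer. We regard words as real functions on $\F^n$ with values $0$ and $1$. We write $\oplus$ for addition modulo $2$, $wt$ for the Hamming weight, $d$ for the Hamming distance and $\log$ for the natural logarithm.

The code $RM(n,j)$ has dimension $k_j=\sum_{i=0}^j\binom ni$. Put $C=RM(n,r)$, $k=k_r$ and $q=r/(n-r+1)$, so that $q\to0$. Since $\binom n{i-1}\le q\binom ni$ for $1\le i\le r$, we have
\begin{equation}\label{dim}
k_{j-1}\le q\,k_j\qquad(1\le j\le r).
\end{equation}
Hence $k\sim\binom nr$. As $\binom nr$ tends to infinity and is $o(N)$, we also have $\sqrt N=o(L)$ and $L=o(N)$.

\subsection{Correctable and uncorrectable errors}

In each coset of $C$ we take as leader the lexicographically first word of least weight. The $2^{N-k}$ leaders are the \emph{correctable} errors. An error $e$ is \emph{unambiguously correctable} if
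\[
d(e,0)<d(e,g)\quad\text{for all } g\in C\setminus\{0\}.
\]
Let $U$ be the set of these errors. Each of them is the only word of least weight in its coset, and so is correctable.

\subsection{The probability}

The error $e$ is uniformly distributed over all words. A subscript on $P$ denotes conditioning: under $P_{wt(e)=t}$, for example, $e$ is uniform among the words of weight $t$. We set
\[
\eps_C(t)=P_{wt(e)=t}(e\text{ is correctable}).
\]

We shall use the Azuma--Hoeffding inequality in the following standard form \cite{ho,mc}. Let $Y_0,\dots,Y_t$ be a martingale such that, given the past, $Y_i-Y_{i-1}$ lies in an interval of length $\ell_i$, where the $\ell_i$ are positive constants. Then
\begin{equation}\label{azuma}
P(Y_t-Y_0\ge s)\le\exp\Big(-2s^2\Big/\sum_{i=1}^t\ell_i^2\Big)\qquad(s>0).
\end{equation}

\section{The results}

For a constant $c>0$, let $\delta=N/2-cL$, with $L$ given by (\ref{L}). For fixed $r$, the first assertions below are Theorems 1 and 2 of \cite{dr}. The second assertions say that the same holds at each single weight.

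\begin{thm}\label{thm1}
Let $1\le r=o(n)$ and $c>1$. Then $P_{wt(e)\le\delta}(e\in U)\to1$. Moreover $P_{wt(e)=t}(e\in U)\to1$, and so $\eps_C(t)\to1$, uniformly in the integers $0\le t\le\delta$.
\end{thm}

\begin{thm}\label{thm2}
Let $1\le r=o(n)$ and $0<c<1$. Then $P_{wt(e)\ge\delta}(e\notin U)\to1$. Moreover $\eps_C(t)\to0$ uniformly in the integers $\delta\le t\le N$.
\end{thm}

\section{Proof of Theorem \ref{thm1}. Errors below the threshold}

Let $e$ be a word of weight $t$. For a real function $g$ on $\F^n$, put
\[
\Delta(g)=\sum_{x\in\F^n}\Big(e(x)-\frac tN\Big)g(x).
\]
This is a linear form which vanishes on the constants. If $g$ is a word, of relative weight $w(g)=wt(g)/N$, then $\Delta(g)=wt(eg)-t\,w(g)$ is the excess of errors on the support of $g$, and
\begin{equation}\label{crit}
d(e,g)-d(e,0)=wt(g)-2\,wt(eg)=2\Big(\big(N/2-t\big)\,w(g)-\Delta(g)\Big).
\end{equation}
So we need a bound for $\Delta(g)$ which is proportional to $w(g)$.

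\subsection{Induction on the order}

Let $M_j$ be the maximum of $\Delta$ on $RM(n,j)$. It is nonnegative because $\Delta(0)=0$. Define $S_0=0$ and $S_j=2M_j+2S_{j-1}$.

\begin{lem}\label{key}
For $0\le j\le n$ and every $g\in RM(n,j)$, we have $\Delta(g)\le w(g)\,S_j$.
\end{lem}

\begin{proof}
If $j=0$, then $g$ is constant and $\Delta(g)=0$. Let $j\ge1$ and $w=w(g)$. For $a\in\F^n$, the derivative $g_a(x)=g(x)\oplus g(x\oplus a)$ has degree at most $j-1$ and relative weight at most $2w$. By induction, $\Delta(g_a)\le2wS_{j-1}$.

For a given $x$, the mean of $g_a(x)$ over $a$ is $w$ if $g(x)=0$, and $1-w$ if $g(x)=1$. In other words,
\[
\frac1N\sum_a g_a=w+(1-2w)\,g .
\]
Applying $\Delta$ to both sides, we obtain
\[
\Delta(g)=2w\,\Delta(g)+\frac1N\sum_a\Delta(g_a)\le 2wM_j+2wS_{j-1}=wS_j.\qedhere
\]
\end{proof}

\subsection{Evaluation of $\Delta$ on a single word}

The next lemma is a slightly weakened case of Serfling's inequality for sampling without replacement \cite{se}. It does not involve the code. We include a proof for convenience.

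\begin{lem}\label{tail}
For every word $g$, every integer $0\le t<N$ and every $s>0$,
\[
P_{wt(e)=t}\big(\Delta(g)\ge s\big)\le\exp\Big(-\frac{8s^2}{N+4}\Big).
\]
\end{lem}

\begin{proof}
The case $t=0$ is trivial. Otherwise, draw the $t$ error positions one at a time, and let $X_i$ count those among the first $i$ which lie in the support of $g$. The conditional expectation of $X_t$ after $i$ draws is
\[
Y_i=X_i+(t-i)\,\frac{wt(g)-X_i}{N-i}.
\]
This is a martingale with $Y_t-Y_0=\Delta(g)$. The coefficient of $X_i$ in $Y_i$ is $\ell_i=(N-t)/(N-i)$, so, given the past, $Y_i$ lies in an interval of length $\ell_i$. The lemma follows from (\ref{azuma}), because
\[
\sum_{i=1}^t\ell_i^2\le1+(N-t)^2\int_{N-t}^N\frac{dx}{x^2}=1+\frac{t(N-t)}N\le\frac{N+4}4.\qedhere
\]
\end{proof}

\subsection{End of the proof of Theorem \ref{thm1}}

We estimate the $M_j$ by a union bound, as is done for the nonlinearity of a random Boolean function \cite{ca}. Fix $b$ with $1<b<c$, and let $e$ be uniform of weight $t\le\delta$. For $1\le j\le r$, put
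\[
s_j=b\sqrt{\frac{(N+4)\,k_j\log2}{8}}.
\]
There are $2^{k_j}$ words in $RM(n,j)$, and $k_j\ge n$. So Lemma~\ref{tail} gives
\[
P_{wt(e)=t}(M_j\ge s_j)\le 2^{k_j}\,2^{-b^2k_j}\le2^{-(b^2-1)n}.
\]
Thus, outside an event of probability at most $r\,2^{-(b^2-1)n}$, we have $M_j<s_j$ for all $1\le j\le r$. By (\ref{dim}), for $n$ large, we then have
\[
S_r=2\sum_{j=1}^r2^{r-j}M_j\le2s_r\sum_{i\ge0}(2\sqrt q)^i=(b+o(1))\,L<cL\le N/2-t .
\]
Lemma~\ref{key} now shows that (\ref{crit}) is positive for every nonzero $g\in C$, that is, $e\in U$. Therefore, for $n$ large and all $t\le\delta$,
\[
P_{wt(e)=t}(e\notin U)\le r\,2^{-(b^2-1)n}\longrightarrow0 .
\]
Averaging over $t$ gives the same bound for $P_{wt(e)\le\delta}(e\notin U)$. \qed

\section{The error correction capability function}

To treat a single weight above the threshold we need the following monotonicity property \cite[Lemma 2]{hkl}, which we prove directly.

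\begin{lem}\label{mono}
For $0\le t<N$, we have $\eps_C(t+1)\le\eps_C(t)$.
\end{lem}

\begin{proof}
Number the positions from $1$ to $N$ and put $\omega(f)=\sum_i(1+2^{-i})f_i$. This function orders the words first by weight and then lexicographically. As $\omega(e\oplus g)-\omega(e)=\omega(g)-2\omega(eg)$, the word $e$ is correctable exactly when $2\omega(eg)<\omega(g)$ for all nonzero $g\in C$. This condition is preserved when a $1$ of $e$ is changed to $0$. Finally, changing a random $1$ to $0$ in a uniform word of weight $t+1$ gives a uniform word of weight $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}. Errors above the threshold}

At least half of all words have weight at least $\delta$, and $\#U\le2^{N-k}$. Hence
\[
P_{wt(e)\ge\delta}(e\in U)\le2^{1-k}\longrightarrow0,
\]
which is the first assertion.

For the second, by Lemma~\ref{mono} it suffices to take $t=\lceil\delta\rceil$. The same lemma gives, as in \cite[Lemma 3]{hkl},
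\begin{equation}\label{count}
\eps_C(t)\sum_{i=0}^t\binom Ni\le\sum_{i=0}^t\eps_C(i)\binom Ni\le2^{N-k}.
\end{equation}
Put $m=N/2$, $h=\lceil\sqrt{2N}\,\rceil$ and $j=m-t+h$. Then $j\sim cL=o(m)$, and $h\le t\le m$ for $n$ large. Each of the last $h$ terms of $\sum_{i\le t}\binom Ni$ is at least $\binom N{m-j}$. With the usual bound $\binom Nm\ge2^N/\sqrt{2N}$, we get
\[
\sum_{i=0}^t\binom Ni\ge h\binom Nm\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)
\ge2^N\Big(1-\frac jm\Big)^j=2^{N-(c^2+o(1))k},
\]
since $j^2/m\sim c^2k\log2$. By (\ref{count}), $\eps_C(t)\le2^{-(1-c^2+o(1))k}\to0$. \qed

\subsection{Asymptotic optimality}

For $0<\eps<1$, let $t_C(\eps)$ be the largest $t$ with $\eps_C(t)\ge\eps$. We recover the last theorem of \cite{dr}, which says that these codes are asymptotically optimal in the sense of \cite{hkl}.

\begin{thm}
Let $1\le r=o(n)$, and let $0<\eps<1$ be fixed. Then
\[
N-2t_C(\eps)\sim\sqrt{Nk\log4}.
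\]
\end{thm}

\begin{proof}
Let $0<c_1<1<c_2$. By Theorems~\ref{thm1} and~\ref{thm2}, for $n$ large,
\[
N/2-c_2L-1<t_C(\eps)<N/2-c_1L .
\]
Since $c_1$ and $c_2$ are arbitrary, $N-2t_C(\eps)\sim2L\sim\sqrt{Nk\log4}$.
\end{proof}

\end{document}
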